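# Lower bounds for the residual cost of soft contract verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft contract verification deletes the checks that it proves cannot fail and leaves the others to run time. We ask how cheap the remaining checks can be made, given a perfect verifier and any implementation of monitoring. We work in the pure calculus of Nguyễn, Tobin-Hochstadt and Van Horn. We allow only *passive* contracts, whose individual checks take constant time and never call a monitored function.

We exhibit a fixed program, consisting of one verified module and a client, that takes linearly many steps without contracts, yet deciding whether its contract fails is NP-complete. With two clients, deciding who is blamed is $\mathrm{P^{NP}}$-complete. If the contract consults an unknown predicate, a run of $T$ steps can force every implementation to call that predicate $2^{\Omega(T)}$ times.

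We also identify what keeps monitoring tractable. It takes polynomial time when contract combinators receive only contracts and unmodified integers as arguments. Allowing either one computed integer or combinators as arguments brings back NP-completeness. With at most $k$ unmodified integer arguments and no others, the optimal time is $\Theta(T^{k+1})$, where the lower bound uses an unknown predicate. With contract arguments alone, violations can be detected in time $T^{\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent. This is optimal under the $k$-Clique hypothesis.

## 1 Run-time checking after static verification

Higher-order contracts (Findler and Felleisen 2002) are enforced by wrapping functions, and a function that crosses a boundary many times collects many wrappers. Two lines of work attack the resulting cost. Soft contract verification (Nguyễn et al. 2015) proves that a module cannot be blamed and deletes its checks. Space-efficient monitoring (Herman et al. 2010; Greenberg 2015, 2016; Feltey et al. 2018) merges redundant wrappers.

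The system of Nguyễn et al. combines two features. It supports first-class contracts, so programmers can define recursive contract combinators. It is also *soft*: components that are not verified continue to be monitored. On fully verified programs its authors measure speedups of several thousand. How much of that gain could a better verifier and a better run-time system retain when one component stays unverified?

The question is trivial if a single check may be expensive, so we require every check to take constant time. Consider this program.

```
(define (sum/c s)
  ([a : (λ (a) (not (= (+ s a) 0)))]
   → ((sum/c (+ s a)) → (sum/c (+ s a)))))

(h : (sum/c 0))                ; the module
(define (h a) (λ (x) x))

(define (client as)            ; its client
  (foldl (λ (a x) ((x a) x)) h as))
```

The contract keeps a running total and forbids it to return to zero. It has the shape of the `'add` method in the `vec/c` contract of Nguyễn et al. (§2.6), with one integer parameter added. No context can blame `h`. Without contracts, the client takes constant time per list element.

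With contracts, the client is blamed exactly when a nonempty sublist of `as` sums to zero. So any optimizer that preserves the behavior of this program produces an algorithm for Subset Sum. This paper develops the example into a classification.

**Monitoring as a path problem:** The wrappers on a value correspond to paths in an acyclic graph whose size is linear in the length $T$ of the unmonitored run (§3.3). Conversely, a client of one verified module can build such paths at constant cost per edge (§3.4).

**Intractable contracts:** Detecting a violation is NP-complete, even for a contract that performs no arithmetic. Assigning blame is $\mathrm{P^{NP}}$-complete (§3.5).

**Tractable contracts:** Combinators that take contracts as arguments can put exponentially many irredundant wrappers on one value. They can nevertheless be monitored in polynomial time (§3.6).

Table 1 collects the bounds. Every lower bound holds for a fixed program whose contracted module is verified, and applies to every algorithm. We know of no earlier implementation-independent bounds of this kind on the time needed for higher-order contract monitoring.

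| Arguments of combinators | Upper bound | Lower bound |
|---|---|---|
| At most $k$ unmodified integers | $O(T^{k+1})$ | $\Omega(T^{k+1})$ calls to an unknown predicate |
| Contracts | $O(T^{\omega+\varepsilon})$ | No $O(T^{\omega-\varepsilon})$, under the $k$-Clique hypothesis |
| Contracts and unmodified integers | Polynomial | Both of the above |
| One computed integer | NP | NP-hard; $2^{\Omega(T)}$ calls to an unknown predicate |
| Contracts and combinators | NP | NP-hard |

Table 1. Worst-case cost of detecting a violation of a passive contract.

## 2 Worked examples

All our examples use one shape of contract. We write

$$\mathsf{obj}(g, C) \quad\text{for}\quad [a : g] \to (C \to C),$$

where the condition $g$ and the contract $C$ may mention the integer *message* $a$. The contracted value is always $\lambda a.\lambda x.x$. We write $e$ for the client's own unwrapped copy of this function, and $\mathsf{send}(x,a,y)$ for $((x\ a)\ y)$.

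### *2.1 A running total*

The contract of §1 is

$$\mathsf{Sum}(s) = \mathsf{obj}(s + a \neq 0,\ \mathsf{Sum}(s+a)).$$

Suppose $x$ carries the contracts $\mathsf{Sum}(s)$ for $s \in S$. Then $(x\ a)$ is an identity function carrying $\mathsf{Sum}(s+a) \to \mathsf{Sum}(s+a)$ for $s \in S$. Passing $x$ through it leaves $x$ with the totals $S \cup (S+a)$.

On the input `(3 5 -8)` the totals are first $\{0\}$, then $\{0,3\}$, then $\{0,3,5,8\}$. The last message is rejected.

### *2.2 Contracts as arguments*

A contract argument can serve as a stack. For $b \in \{0,1\}$, let

$$\begin{aligned}
\mathsf{Push}(X) &= \mathsf{obj}(\mathit{true},\ \text{if } a \in \{0,1\} \text{ then } \mathsf{Push}(\mathsf{Pop}_a(X)) \text{ else } X)\\
\mathsf{Pop}_b(X) &= \mathsf{obj}(\mathit{true},\ \text{if } a = b \text{ then } X \text{ else } \mathsf{any/c})\\
\mathsf{End} &= \mathsf{obj}(a \neq 0,\ \mathsf{any/c}).
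\end{aligned}$$

Define $\mathsf{fork}(x) = \mathsf{send}(x, 1, \mathsf{send}(x,0,e))$. Starting from $\mathsf{Push}(\mathsf{End})$, $n$ forks produce a value with $2^n$ different contracts, one for each string of $n$ bits.

None of these is redundant. Sending 2, then a bit string in reverse, then 0 violates the contract for that string and no other. A monitor that merely deletes redundant wrappers must therefore keep all $2^n$. Theorem 5 avoids this by never listing them.

### *2.3 Combinators as arguments*

Popping a stack destroys it, but a combinator can be used repeatedly. Below, $\Phi$ ranges over functions from two contracts to a contract.

$$\begin{aligned}
\mathsf{Guess}(\Phi) &= \mathsf{obj}(\mathit{true},\ \text{if } a \in \{0,1\} \text{ then } \mathsf{Guess}(\mathsf{Bit}_a(\Phi)) \text{ else } \mathsf{Loop}(\Phi))\\
\mathsf{Loop}(\Phi) &= \mathsf{obj}(a \neq 3,\ \Phi(\mathsf{Loop}(\Phi), \mathsf{any/c}))\\
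\mathsf{Bit}_b(\Phi)(Y,N) &= \mathsf{obj}(\mathit{true},\ \text{if } a = b \text{ then } \Phi(Y,Y) \text{ else } \Phi(Y,N))\\
\mathsf{Nil}(Y,N) &= N.
\end{aligned}$$

Forking from $\mathsf{Guess}(\mathsf{Nil})$ stores every truth assignment in some $\Phi$. The contract $\Phi(Y,N)$ reads a clause, and continues as $Y$ if the assignment satisfies it and as $N$ otherwise. Thus $\mathsf{Loop}(\Phi)$ survives a sequence of clauses exactly when the assignment satisfies them all. These contracts only compare messages with constants.

## 3 A Language with Passive Contracts

We first fix the language and reduce monitoring to a graph problem. We then state the lower and upper bounds. Proofs are in the appendix.

### 3.1 Syntax, semantics and cost

We use the concrete part of the untyped call-by-value calculus $\lambda_C$ of Nguyễn et al. (2015). A program is a list of modules $(\mathsf{module}\ H\ c\ V)$ and a top-level expression, labeled $\dagger$. Values are integers, procedures and dependent function contracts $c \to \lambda X.C$. A procedure used as a contract is *flat*, and $\mathsf{any/c}$ is $\lambda X.1$. Recursion uses a fixed-point combinator.

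The primitives are addition, subtraction, comparisons, type tests, and access to an *input*, which is a list of integers. Where we say so, there is also an *unknown predicate* $p$. This is a total primitive on tuples of integers, about which an algorithm can learn only by calling it.

A reference to module $H$ from another party $G$ reduces to $\mathsf{mon}^{H,G}(c,V)$. We call $H$ the positive party of this monitor and $G$ the negative party. Monitors reduce as follows.

$$\begin{aligned}
\mathsf{mon}^{H,G}(c,V) &\longmapsto \mathsf{if}\ (c\ V)\ V\ \mathsf{blame}^H &&\text{if } c \text{ is flat}\\
\mathsf{mon}^{H,G}(c \to \lambda X.C,\ V) &\longmapsto \lambda X.\mathsf{mon}^{H,G}(C,\ V\ \mathsf{mon}^{G,H}(c,X)) &&\text{if } V \text{ is a procedure}\\
\mathsf{mon}^{H,G}(c \to \lambda X.C,\ V) &\longmapsto \mathsf{blame}^H &&\text{otherwise}
\end{aligned}$$

Programmers cannot write monitors. The rules above define the *monitored run*. In the *erased run*, a module reference simply yields $V$. We consider inputs on which the erased run terminates, and write $T$ for its length.

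*Definition 1* (*Verified module*)
A module is *verified* if no program containing it blames it.

This is the guarantee given by the blame theorem of Nguyễn et al. We grant it whenever it is true, so our lower bounds cover every sound verifier.

*Definition 2* (*Detector, implementation*)
A *detector* for a program is an algorithm that decides, given an input, whether a contract fails in the monitored run. An *implementation* also reports the outcome: the blamed party, the integer result, or the kind of value returned.

These algorithms may be tailored to the program in any way. They run on a word RAM with unit-cost addition, subtraction and comparison of the program's integers. Such integers grow by at most one bit per step, so polynomial time has its usual meaning.

### 3.2 Passive contracts

The *observation* of a value is the value itself if it is an integer, and otherwise its tag, $\mathsf{proc}$ or $\mathsf{dep}$. Wrapping preserves observations.

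*Definition 3* (*Passive contracts*)
A set of closed contracts without module references is *passive* if it contains $\mathsf{any/c}$ and there is a bound $B$ such that the following hold for every member $c$ and every value $V$ with observation $o$.

- If $c$ is flat, then $(c\ V)$ returns within $B$ steps. Whether the result is true depends only on $c$ and $o$.
- If $c = c_1 \to \lambda X.C$, then $c_1$ is a member, and $[V/X]C$ returns within $B$ steps a member $c_2$ that depends only on $c$ and $o$.

A program is passive if its module contracts belong to a passive set.

In the second case we write $c \cdot \mathsf{dom} = c_1$ and $c \cdot \mathsf{rng}_o = c_2$. For flat $c$, both are $\mathsf{any/c}$. We also put $c \cdot \mathsf{id} = c$, and extend this action to words $w$ over these letters.

A contract *fails* $o$ if it is flat and returns false on $o$, or if it is a function contract and $o \neq \mathsf{proc}$.

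### 3.3 From wrappers to paths

A *layer* is a triple $(c,H,G)$ of a contract and its positive and negative parties. A value in the monitored run is an erased value together with a list $\Lambda$ of layers, innermost first. We keep flat layers in the list, where they have no further effect. Define two operations on lists:

- $\mathsf{rng}_o(\Lambda)$ replaces each contract $c$ by $c\cdot\mathsf{rng}_o$;
- $\mathsf{dom}(\Lambda)$ replaces each $c$ by $c \cdot \mathsf{dom}$, swaps the parties in each layer, and reverses the list.

A *flow graph* is an acyclic graph in which each node $v$ denotes a list $\Lambda(v)$. There are four kinds of node:

- an *empty* node denotes the empty list;
- a *source* denotes one layer carrying a module's contract;
- a *map* node denotes $\ell(\Lambda(u))$, where $\ell$ is $\mathsf{dom}$ or $\mathsf{rng}_o$, and has an edge labeled $\ell$ from $u$;
- a *join* denotes $\Lambda(u)\Lambda(u')$, and has edges labeled $\mathsf{id}$ from $u$ and $u'$.

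The layers of $\Lambda(v)$ correspond to the paths from sources to $v$. A path with label $w$ from a source with contract $c$ gives a layer with contract $c \cdot w$.

A *test* is a pair $(v,o)$. It fails if the contract of some layer of $\Lambda(v)$ fails $o$. The *path problem* asks, given a flow graph and a set of tests, whether some test fails.

*Lemma 1* (*Flow graph of a run*)
For a fixed passive program, a flow graph and a sequence of tests can be computed from the input in time $O(T)$ with the following property. If no test fails, the monitored and erased runs have the same outcome. Otherwise the monitored run blames the positive party of the first failing layer of the first failing test.

*Lemma 2* (*Blame from detection*)
That party can be found by solving $O(T)$ path problems of size $O(T)$.

### 3.4 A verified module that builds paths

We now make the notation of §2 exact. The contract $\mathsf{obj}(g,C)$ is

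$$(\lambda m.\ \mathsf{let}\ a = \mathsf{num}\ m\ \mathsf{in}\ g) \to \lambda m.\ \mathsf{let}\ a = \mathsf{num}\ m\ \mathsf{in}\ \mathsf{let}\ c = C\ \mathsf{in}\ (c \to \lambda\_.c),$$

where $\mathsf{num}$ fixes integers and maps other values to 0.

In every family that we use, $g$ and $C$ evaluate in a bounded number of steps, and $C$ yields $\mathsf{any/c}$ or another contract of the family. We call the members of such a family *object contracts*. Together with their domains, their ranges and $\mathsf{any/c}$, they form a passive set.

An object contract $c$ *accepts* the integer $a$ if $g$ is true. Its *successor* $c/a$ is the value of $C$. We count $\mathsf{any/c}$ as an object contract that accepts everything and is its own successor.

For a contract $c$ of the form $\mathsf{obj}(g,C)$, let

$$M_c = (\mathsf{module}\ H\ c\ \lambda m.\lambda x.x).$$

*Lemma 3* (*The module cannot be blamed*)
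$M_c$ is verified. This holds even among modules whose contracts are not passive.

An *object* is a copy of $\lambda m.\lambda x.x$ whose layers carry object contracts. Both $e$ and the value of a reference to $H$ are objects. Write $\Lambda/a$ for $\Lambda$ with every contract replaced by its successor. Write $\overline{\Lambda}$ for $\Lambda$ reversed, with the parties swapped.

*Lemma 4* (*Sending a message*)
Let $x$ and $y$ be objects with layers $\Lambda_x$ and $\Lambda_y$, and let $a$ be an integer. Then $\mathsf{send}(x,a,y)$ takes $O(1)$ erased steps. If some layer of $\Lambda_x$ rejects $a$, it blames the negative party of the last such layer. Otherwise it returns an object with layers

$$\Lambda_y\ \ \overline{\Lambda_x/a}\ \ \Lambda_x/a.$$

In terms of sets of contracts, a send computes $S_y \cup S_x/a$. This is the step that pushes a set of automaton states along one edge of a graph.

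### 3.5 Intractable contracts

*Theorem 1* (*Detection is NP-complete*)
(a) Let $P$ be a passive program whose erased run has length polynomial in the input size. The set of inputs on which a contract fails is in NP. The set on which a given party is blamed is in $\mathrm{P^{NP}}$.

(b) For $c = \mathsf{Sum}(0)$, and also for $c = \mathsf{Guess}(\mathsf{Nil})$, there is a program whose only module is the verified module $M_c$, whose erased run on $n$ integers takes $O(n)$ steps, and for which contract failure is NP-complete.

*Corollary 1* (*No polynomial overhead*)
Unless $\mathrm{P}=\mathrm{NP}$, neither program has a detector running in time polynomial in $T$ and the input size. Under the Exponential Time Hypothesis, the first has none running in time $2^{o(T)}$ times a polynomial in the input size.

Ordinary wrappers take time $2^{O(T)}$, since each join at most doubles the length of the longest list. Under that hypothesis they are therefore optimal up to the constant in the exponent.

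*Theorem 2* (*Blame is $\mathrm{P^{NP}}$-complete*)
There is a passive program consisting of $M_{\mathsf{Sum}(0)}$, two client modules $A$ and $B$, and a top-level expression, whose erased run on $n$ integers takes $O(n)$ steps, and for which deciding whether $A$ is blamed is $\mathrm{P^{NP}}$-complete.

When the contract mentions an unknown predicate, no complexity assumption is needed.

*Theorem 3* (*Unconditional exponential bound*)
In the first program of Theorem 1, replace the condition $s+a \neq 0$ by $p(s+a)$. The module remains verified. For every $n$ there are an input with $T = \Theta(n)$ and a predicate $p$ on which every deterministic detector calls $p$ at least $2^n-1$ times. Every randomized detector with error at most $1/3$ makes at least $(2^n-1)/3$ calls in expectation.

### 3.6 Tractable contracts

The contract $\mathsf{Sum}$ computes with its parameter, and $\mathsf{Guess}$ takes a combinator as its parameter. We now exclude both.

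*Definition 4* (*First-order and regular contracts*)
A passive set is *first-order with $k$ registers* if its members can be named by terms $F(\vec v; t_1,\dots,t_r)$. Here $F$ is one of finitely many combinators, $\vec v$ is a list of at most $k$ integers, and the $t_i$ are terms. We call $h = F(\vec v)$ the *head* of the term, and require the following.

- Whether a term fails $o$ depends only on its head and $o$.
- For each head $h = F(\vec v)$ and letter $\ell$, there is a term $R(h,\ell)$ of bounded size over variables $\vec X$ such that $h(\vec t\,)\cdot\ell = [\vec t/\vec X]\,R(h,\ell)$.
- Each integer in $R(h,\ell)$ is an entry of $\vec v$, the observation in $\ell$, or one of finitely many constants.
- Failure and $R$ are computable in constant time.

The set is *regular* if no combinator has contract arguments.

The contract `vec/c` is regular without registers, once its symbols are coded as integers. The contract $[x:\mathtt{int?}] \to [y : (\texttt{>/c}\ x)] \to (\texttt{>/c}\ y)$ is regular with one register. The contracts of §2.2 are first-order without registers.

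*Theorem 4* (*Regular contracts*)
Fix $k \ge 0$.

(a) Every program whose contracts are regular with $k$ registers has an implementation running in time $O(T^{k+1})$.

(b) There is such a program, using an unknown predicate $p$, for which every bounded-error detector needs $\Omega(T^{k+1})$ calls to $p$. Its only module is verified, and its contract is not recursive.

*Theorem 5* (*First-order contracts*)
(a) Every program whose contracts are first-order with $k$ registers has an implementation running in time $T^{O(k+1)}$.

(b) Without registers, for every $\varepsilon>0$, it has a detector running in time $O(T^{\omega+\varepsilon})$ and an implementation running in time $O(T^{\omega+1+\varepsilon})$. If contracts can blame only one party, the first bound also holds for an implementation.

(c) For every context-free language $L$ of nonempty words, there is a program whose only module is verified and has a first-order contract without registers, such that $T = O(n)$ on words of length $n$ and a contract fails exactly on the words in $L$.

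The *$k$-Clique hypothesis* states that there is no $\delta>0$ such that, for all large $k$, cliques of size $k$ in $N$-vertex graphs can be found in time $O(N^{(\omega-\delta)k/3})$.

*Corollary 2* (*The exponent is $\omega$*)
Under the $k$-Clique hypothesis, one of the programs in Theorem 5(c) has no detector running in time $O(T^{\omega-\varepsilon})$ for any $\varepsilon>0$.

## 4 Discussion

### *4.1 What verification can save*

First, the fraction of checks eliminated says nothing about the worst-case cost of the rest. In the program of §1, run on integers, every check of the module and every procedure test can be deleted. One comparison remains, and it carries the whole NP-complete problem.

Second, that comparison cannot be skipped while keeping what was verified. On the hard inputs, a rejected message meets a total $s \neq 0$. By Lemma 4, the layer for that total occurs with both orientations of its parties. One copy blames the client, and the other is a deleted check that would blame $H$. The module is correct only because the client's check stops the run first.

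Third, the bounds suggest which contracts are safe to leave at an unverified boundary. Contracts meeting Definition 4 admit polynomial overhead for every client. For other passive contracts, that guarantee needs a separate argument.

### *4.2 Limitations*

Our bounds concern worst-case programs, and we have not implemented the algorithms. The theorems do not say that every contract outside Definition 4 is hard.

The upper bounds cover only passive contracts in a pure language. They run the erased program first and check it afterwards. If that run may diverge, one can check its prefixes of length $1,2,4,\dots$. In a language with output, such a delay would be observable.

We leave open whether blame among several parties can be assigned in time $O(T^{\omega+\varepsilon})$ in the setting of Theorem 5(b).

## 5 Related work

**Contract verification:** We take the calculus, the meaning of verification and the shape of our contracts from Nguyễn et al. (2015). Later work extends their method to state (Nguyễn et al. 2018) and applies it to gradual typing (Moy et al. 2021). Keil and Thiemann (2017) simplify contracts statically and leave a residue to be monitored. Our lower bounds apply to any such method that handles our programs and preserves contract failures. The proof of Lemma 3 uses the view of contracts as idempotent projections (Findler and Blume 2006).

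**Space-efficient monitoring:** The accumulation of wrappers is a known problem (Herman et al. 2010; Takikawa et al. 2016), addressed by merging casts and contracts (Siek and Wadler 2010; Greenberg 2015; Feltey et al. 2018). The case $k=0$ of Theorem 4(a) is essentially this idea.

The closest work is by Greenberg (2016). He bounds the space used by non-dependent contracts, gives a framework based on implication between predicates for dependent ones, and notes that it offers no general guarantee. We study time. Theorems 1–3 show that the obstacle lies in the semantics and affects every representation of wrappers. Theorem 5 handles contracts for which deleting redundant wrappers is insufficient.

**Run-time verification:** Monitors for first-order traces keep one instance for each binding of their parameters (Chen and Roşu 2009). The counting in Theorem 4(a) is analogous.

**Language-constrained paths:** Context-free reachability is a standard tool (Yannakakis 1990; Reps 1998), and richer path constraints are known to be hard (Barrett et al. 2000). The grammar in our proof of Theorem 5 follows the correspondence between first-order recursion schemes and deterministic context-free languages (Courcelle 1978). Storing an assignment and rereading it for each clause, as in §2.3, is the idea behind NP-complete indexed languages (Rounds 1973). We use the results of Valiant (1975), Krentel (1988) and Abboud et al. (2015) as black boxes. Our contribution is the reduction in both directions between these problems and monitoring, and the bounds that follow.

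## 6 Conclusions and perspective

A module can have a short proof of correctness for all clients, while checking one linear-time run of one client is NP-complete. Thus, unless $\mathrm{P}=\mathrm{NP}$, no improvement to the verifier or the run-time system gives soft verification of first-class contracts polynomial overhead in general. For passive contracts, polynomial overhead is recovered by restricting the arguments of combinators to contracts and unmodified integers.

The flow graph is a representation of wrappers that grows only linearly with the run. It would be interesting to learn whether incremental parsing over this graph makes a practical monitor.

## A Proofs

We prove the four lemmas first, and then the theorems and corollaries.

*Lemma 1* (*Flow graph of a run*)

*Proof*
To *attach* a list $\Gamma$ to a value with observation $o$ and layers $\Lambda'$, test the layers of $\Gamma$ against $o$ from left to right. The first failure blames its positive party. If there is none, the value now has layers $\Lambda'\Gamma$. An external module reference attaches one layer to the module's value.

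Consider a call of a procedure with layers $\Lambda$ on an argument with observation $o$. Unfold the wrapper rule once for each layer. The outermost wrapper monitors the argument first and the result last. Every range expression terminates, and its value depends on the argument only through $o$, which wrapping preserves. Flat layers contribute only $\mathsf{any/c}$. So the call attaches $\mathsf{dom}(\Lambda)$ to the argument, runs the underlying procedure, and attaches $\mathsf{rng}_o(\Lambda)$ to the result.

Primitives and conditionals depend only on observations. By induction, the monitored run follows the erased run on underlying values until an attachment fails.

Now execute the erased run on an environment machine, storing a node with each value. For a fixed program this takes time $O(T)$. New values get the empty node, and an external reference creates a source and a test. A call and a return each create one map node, one test of that node, and one join. These tests are the attachments, in order. □

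*Lemma 2* (*Blame from detection*)

*Proof*
Query the tests one at a time to find the first failing test $(v,o)$. Maintain a node $v$, a word $w$ and a direction, initially the tested node, the empty word and "first". The invariant is that the wanted layer comes from the first (or last) layer of $\Lambda(v)$ whose contract $c$ is such that $c\cdot w$ fails $o$.

- At a map node with letter $\ell$, move to the predecessor and replace $w$ by $\ell w$. Reverse the direction if $\ell = \mathsf{dom}$.
- At a join, ask whether the predecessor favored by the direction has such a layer. This is a path problem: append a chain of map nodes spelling $w$ and test its end against $o$. Move to that predecessor if the answer is yes, and to the other one otherwise.

After $O(T)$ moves we reach a source $(c,H,G)$. The blamed party is $H$ if $w$ contains an even number of letters $\mathsf{dom}$, and $G$ otherwise. □

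*Lemma 3* (*The module cannot be blamed*)

*Proof*
For $d$ in the passive set of $c$ and a party $G \neq H$, call

$$\mathsf{twin}_d(E) = \mathsf{mon}^{H,G}(d,\ \mathsf{mon}^{G,H}(d,E))$$

a *double monitor*. We examine each way in which the label $H$ can be used.

1. Suppose $E$ has become a value $V$. The inner monitor blames $G$ or returns a value with the same observation. In the latter case the outer monitor repeats the same test and passes. The result is $V$ if $d$ is flat, and otherwise a *double wrapper* around $V$.
2. Apply a double wrapper around $V$ to a value $V'$ with observation $o$. Both wrappers compute the same range contract. The argument is monitored first with positive party $G$ and then with positive party $H$. So the call behaves as $\mathsf{twin}_{d\cdot\mathsf{rng}_o}(V\ \mathsf{twin}_{d\cdot\mathsf{dom}}(V'))$.
3. A reference to $H$ from $G$ wraps $\lambda m.\lambda x.x$, which passes the procedure test. Applying this wrapper checks the message with a flat contract that can blame only $G$. It then returns $\lambda x.x$ wrapped in some $d \to \lambda\_.d$, which again passes the procedure test.
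4. Applying this last wrapper to $V$ behaves as $\mathsf{twin}_d(V)$.

Apart from the call of $V$ in case 2, these steps run only the module's body and passive contract code, neither of which can raise an error. They never hand a value carrying only half of a double wrapper to other code. During the call of $V$, the pending monitors form a double monitor.

By induction on the run, outside these steps $H$ occurs only in references, in the wrappers of case 3, in double wrappers and in double monitors. None of them blames $H$. □

*Lemma 4* (*Sending a message*)

*Proof*
The call $(x\ a)$ attaches $\mathsf{dom}(\Lambda_x)$ to $a$. That list is reversed and has its parties swapped. So a failure blames the negative party of the last layer of $\Lambda_x$ that rejects $a$.

Otherwise the call returns $\lambda x.x$, with a layer $c/a \to \lambda\_.c/a$ for each layer $c \neq \mathsf{any/c}$ of $\Lambda_x$. Layers carrying $\mathsf{any/c}$ stay as they are. Applying this value to $y$ attaches $\overline{\Lambda_x/a}$ on the way in and $\Lambda_x/a$ on the way out. These tests pass because $y$ is a procedure. □

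*Theorem 1* (*Detection is NP-complete*)

*Proof*
(a) The path problem is in NP. Guess a test $(v,o)$ and a path to $v$ with label $w$ from a source with contract $c$. Compute $c\cdot w$ and test it against $o$, in $O(|w|+1)$ evaluation steps on an environment machine. Lemmas 1 and 2 now give both claims.

(b) Lemma 3 shows that the module is verified, and (a) gives membership in NP. It remains to prove hardness.

*The contract $\mathsf{Sum}(0)$.* The client starts with $x := H$ and performs $x := \mathsf{send}(x,a_j,x)$ for each input integer $a_j$. By Lemma 4, if $j$ rounds succeed, then $x$ carries exactly the contracts $\mathsf{Sum}(s)$ with $s$ a subset sum of $a_1,\dots,a_j$. So a contract fails exactly when a nonempty subset of the input sums to zero.

We recall the textbook reduction to Subset Sum, which is needed again below. Let $\psi$ be a CNF formula with $N$ variables and $M$ clauses, each with at most three literals. Use decimal numbers with one digit for each variable and one for each clause.

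- Each literal gives an item with a 1 in the digit of its variable and in the digit of each clause containing it.
- Each clause gives two slack items, with a 1 in its own digit.
- The target $t$ has 1 in each variable digit and 3 in each clause digit.

No column sums to more than 5, so there are no carries. A set of literal items can therefore be completed by slack items to a subset with sum $t$ exactly when it is a satisfying assignment. All items are positive. So on the input consisting of the items followed by $-t$, a contract fails exactly when $\psi$ is satisfiable.

*The contract $\mathsf{Guess}(\mathsf{Nil})$.* Take a CNF formula in variables $z_1,\dots,z_N$, with no clause containing a variable in both signs. Present each clause as $N$ messages, for $z_N$ down to $z_1$. The message is 1 for a positive occurrence, 0 for a negative occurrence, and 2 for no occurrence.

The client starts with $x := H$ and forks $N$ times. It then sends, each time by $x := \mathsf{send}(x,a,e)$:

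1. the message 2;
2. for each clause, the message 2 followed by the $N$ messages of the clause;
3. the message 3.

The number of steps is linear in the size of this presentation.

After step 1, $x$ carries exactly the contracts $\mathsf{Loop}(\Phi_b)$ for $b \in \{0,1\}^N$, where $\Phi_b = \mathsf{Bit}_{b_N}(\cdots\mathsf{Bit}_{b_1}(\mathsf{Nil}))$. The message 2 takes $\mathsf{Loop}(\Phi_b)$ to $\Phi_b(\mathsf{Loop}(\Phi_b),\mathsf{any/c})$. By induction on $N$, the messages of a clause take $\Phi_b(Y,Y')$ to $Y$ if some message equals the corresponding bit of $b$, and to $Y'$ otherwise.

No message is rejected in steps 1 and 2. Afterwards the contracts other than $\mathsf{any/c}$ are the $\mathsf{Loop}(\Phi_b)$ for satisfying assignments $b$. Step 3 fails exactly when there is one. □

*Corollary 1* (*No polynomial overhead*)

*Proof*
The first claim is immediate. In the reduction for $\mathsf{Sum}(0)$ we have $T = O(N+M)$. The Exponential Time Hypothesis rules out time $2^{o(N+M)}$ for 3-SAT (Impagliazzo et al. 2001). □

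*Theorem 2* (*Blame is $\mathrm{P^{NP}}$-complete*)

*Proof*
Membership follows from Theorem 1(a). Let $A$ and $B$ each export $\lambda\_.H$ with contract $\mathsf{any/c}$. On input $a_0,a_1,\dots,a_n,-t$, the top-level expression computes

$$x := \mathsf{send}((A\ 0),\ a_0,\ (B\ 0)),$$

and then performs $x := \mathsf{send}(x,a,x)$ for each remaining integer $a$. Assume that $t$ and all $a_j$ are positive, so only the last send can fail.

Ignore layers carrying $\mathsf{any/c}$, and write $s$ for $\mathsf{Sum}(s)$. By Lemma 4, the layers of $x$ after $a_j$ has been sent are

$$\Lambda_0 = (0,H,B)\,(a_0,A,H)\,(a_0,H,A), \qquad \Lambda_j = \Lambda_{j-1}\ \overline{\Lambda_{j-1}/a_j}\ \ \Lambda_{j-1}/a_j.$$

A *representation* of $s$ at stage $j$ is a bit vector $(\epsilon_j,\dots,\epsilon_0)$ with $\sum_i \epsilon_i a_i = s$. The total $s$ occurs in $\Lambda_j$ exactly when it has a representation. We claim that its last occurrence has negative party $A$ if the lexicographically greatest representation has $\epsilon_0=1$, and $B$ otherwise.

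This is clear for $j=0$. For $j>0$ there are two cases.

- If $s-a_j$ occurs in $\Lambda_{j-1}$, the greatest representation has $\epsilon_j=1$. The last occurrence of $s$ lies in the third segment. It is the copy of the last occurrence of $s-a_j$, with the same parties.
- Otherwise $\epsilon_j=0$, and $s$ occurs only in the first segment.

In both cases the claim follows by induction. The final message is rejected by exactly the layers with total $t$. Hence $A$ is blamed if and only if $t$ has a representation and the greatest one has $\epsilon_0=1$.

Krentel (1988) proved the following problem $\mathrm{P^{NP}}$-complete: given a Boolean formula $\varphi(z_1,\dots,z_N)$, decide whether it is satisfiable with $z_N=1$ in its lexicographically greatest satisfying assignment.

Convert $\varphi$ to a CNF formula $\psi$ with at most three literals per clause, by adding a variable for each gate. Add one more variable $z_*$, with clauses stating $z_* \leftrightarrow z_N$. Form the items and target for $\psi$ as above. Order the items so that $a_n,a_{n-1},\dots,a_{n-N+1}$ belong to the positive literals $z_1,\dots,z_N$, and $a_0$ belongs to the positive literal $z_*$.

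The target has a representation exactly when $\varphi$ is satisfiable. The greatest representation then begins with the greatest satisfying assignment of $\varphi$. It has $\epsilon_0=1$ exactly when that assignment has $z_N=1$. □

*Theorem 3* (*Unconditional exponential bound*)

*Proof*
Lemma 3 still applies. Use the input $1,2,4,\dots,2^{n-1}$. If the earlier rounds succeed, round $j$ tests $p$ on all integers in $[2^{j-1},2^j)$. So a contract fails exactly when $p$ is false somewhere in $Z=\{1,\dots,2^n-1\}$.

Run a detector with $p$ identically true. For $z \in Z$, let $p_z$ be false only at $z$. The detector behaves identically on $p$ and $p_z$ until it queries $z$, and the correct answers differ. A deterministic detector must therefore query $z$. A detector with error at most $1/3$ must query it with probability at least $1/3$. Summing over $Z$ gives both bounds. □

*Theorem 4* (*Regular contracts*)

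*Proof*
(a) Build the flow graph. Every integer in the contract of a layer is a constant or an observation from the run. So only $O(T^k)$ contracts are relevant. If $k \geq 1$, sort these integers, so that contracts can be indexed in constant time.

In topological order, compute the set of contracts at each node as a bit array. Each node and each test costs $O(T^k)$. This finds the first failing test $(v,o)$, if any, in time $O(T^{k+1})$.

To assign blame, follow the proof of Lemma 2, maintaining the set of contracts $c$ such that $c\cdot w$ fails $o$. At a map node, replace this set by its preimage. At a join, intersect it with the set stored at the favored predecessor. Each move costs $O(T^k)$.

(b) Define

$$\begin{aligned}
\mathsf{Tup}_j(v_1,\dots,v_j) &= \mathsf{obj}(\mathit{true},\ \mathsf{Tup}_{j+1}(v_1,\dots,v_j,a)) &&\text{for } 0 \le j<k,\\
\mathsf{Tup}_k(v_1,\dots,v_k) &= \mathsf{obj}(p(v_1,\dots,v_k,a),\ \mathsf{any/c}).
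\end{aligned}$$

Together with their domains and ranges, these contracts are regular with $k$ registers, and they are not recursive. Use the module $M_{\mathsf{Tup}_0}$, which is verified by Lemma 3.

Given $n$, the client sets $x_0 := H$. For $j=0,\dots,k$ it sets $x_{j+1} := e$, and then performs $x_{j+1} := \mathsf{send}(x_j,a,x_{j+1})$ for $a=1,\dots,n$. Thus $T=\Theta(n)$.

By Lemma 4, for $j \le k$ the object $x_j$ carries exactly the contracts $\mathsf{Tup}_j(\vec v)$ with $\vec v \in \{1,\dots,n\}^j$. So a contract fails exactly when $p$ is false somewhere on $\{1,\dots,n\}^{k+1}$. The argument of Theorem 3 gives at least $n^{k+1}/3$ expected calls. □

*Theorem 5* (*First-order contracts*)

*Proof*
We first express failure by a context-free grammar. Extend the action of letters to terms with variables, leaving it undefined on a variable. For a head $h$, write $\hat h = h(X_1,\dots,X_r)$, so that $R(h,\mathsf{id}) = \hat h$. Add letters $\mathsf{test}_o$, and define

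$$\begin{aligned}
L(s,i) &= \{\,w : s\cdot w = X_i\,\},\\
L(s,\mathsf{fail}) &= \{\,w\ \mathsf{test}_o : s \cdot w \text{ is defined and has a head that fails } o\,\}.
\end{aligned}$$

Let $\tau$ range over variable indices and $\mathsf{fail}$. Take nonterminals $\langle h,\tau\rangle$ for each head $h$, and $[s,\tau]$ for each subterm $s$ of some $R(h,\ell)$ or of a module's contract. The productions are:

$$\begin{aligned}
[X_i,i] &\to \text{the empty word}\\
\langle h,\tau\rangle &\to \ell\ [R(h,\ell),\tau]\\
\langle h,\mathsf{fail}\rangle &\to \mathsf{test}_o &&\text{if } h \text{ fails } o\\
[h(s_1,\dots,s_r),\tau] &\to \langle h,i\rangle\ [s_i,\tau] &&\text{for } 1\le i\le r\\
[h(s_1,\dots,s_r),\mathsf{fail}] &\to \langle h,\mathsf{fail}\rangle.
\end{aligned}$$

We claim that $\langle h,\tau\rangle$ generates $L(\hat h,\tau)$ and that $[s,\tau]$ generates $L(s,\tau)$. The first three productions restate the definitions.

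For the last two, note that the action commutes with substitution wherever it is defined. Given a word $w$, there are two possibilities. Either $\hat h\cdot w$ is defined and has a head, which is then also the head of $h(\vec s\,)\cdot w$. Or a unique nonempty prefix of $w$ takes $\hat h$ to some $X_i$, and the rest of $w$ acts on $s_i$.

So every generated word lies in the stated language, by induction on derivations. The converse follows by induction on the length of the word, treating the nonterminals $\langle h,\tau\rangle$ first at each length.

Add a start vertex to the flow graph, with an edge labeled $\mathsf{src}_c$ to each source with contract $c$. Add an end vertex, with an edge labeled $\mathsf{test}_o$ from $v$ for each test $(v,o)$. Give the grammar start productions $S \to \mathsf{src}_c\ [c,\mathsf{fail}]$. Some test fails exactly when some path from the start to the end has its label generated by $S$. The graph is acyclic and has $O(T)$ vertices.

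(a) Only $O(T^k)$ heads and $O(T)$ letters are relevant, so the grammar has size $O(T^{k+1})$. Context-free reachability takes time polynomial in the sizes of the graph and the grammar (Yannakakis 1990; Reps 1998). Lemmas 1 and 2 give the implementation.

(b) Without registers there are finitely many heads and finitely many possible terms $R(h,\ell)$. Identify two letters $\ell$ when they induce the same function $h \mapsto R(h,\ell)$. Identify two letters $\mathsf{test}_o$ when the same heads fail them. The class of a letter is computable in constant time, and the grammar is now fixed. Put it in Chomsky normal form.

We use the following result of Valiant (1975). Fix a grammar in Chomsky normal form, and multiply sets of nonterminals according to its binary productions. Then the transitive closure of a strictly upper triangular $N\times N$ matrix of such sets can be computed in time $O(N^{\omega+\varepsilon})$.

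Number the vertices topologically. Let entry $(u,v)$ contain the nonterminals that generate the label of an edge from $u$ to $v$. In the closure, that entry contains the nonterminals that generate the label of some path from $u$ to $v$. This solves the path problem in time $O(T^{\omega+\varepsilon})$.

Lemma 2 assigns blame with a further factor $O(T)$. That step is unnecessary when contracts can blame only one party.

(c) Take a grammar for $L$ in Greibach normal form (Greibach 1965), with start symbol $S$. Number its rules $N \to \sigma N_1\cdots N_j$ by positive integers. For each nonterminal $N$, define $\mathsf{Top}_N(X) = \mathsf{obj}(\mathit{true}, C)$, where

- $C = \mathsf{Top}_{N_1}(\cdots\mathsf{Top}_{N_j}(X))$ if $a$ is the number of a rule $N \to \sigma N_1\cdots N_j$, which means $C = X$ when $j=0$;
- $C = \mathsf{any/c}$ otherwise.

Let $\mathsf{End}$ be as in §2.2. Together with their flat domains and the combinator $X \mapsto (X \to X)$, these contracts are first-order without registers. Use the module $M_c$ with $c = \mathsf{Top}_S(\mathsf{End})$, which is verified by Lemma 3.

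The client starts with $x := H$. For each input letter $\sigma$, it sets $y := e$, performs $y := \mathsf{send}(x,a,y)$ for every rule $a$ whose terminal is $\sigma$, and sets $x := y$. Finally it evaluates $\mathsf{send}(x,0,e)$. The grammar is fixed, so $T=O(n)$.

Only the final message can be rejected. By Lemma 4 and induction, after $\sigma_1\cdots\sigma_i$ has been read, the contracts on $x$ other than $\mathsf{any/c}$ are exactly those of the form $\mathsf{Top}_{N_1}(\cdots\mathsf{Top}_{N_j}(\mathsf{End}))$ such that $S$ has a leftmost derivation of $\sigma_1\cdots\sigma_i N_1\cdots N_j$. The final message is rejected exactly when $\mathsf{End}$ itself is among them, that is, when the input is in $L$. □

*Corollary 2* (*The exponent is $\omega$*)

*Proof*
Abboud et al. (2015, Theorem 1) give a fixed context-free grammar with the following property. If its words of length $n$ can be recognized in time $f(n)$, then $k$-Clique on $N$ vertices can be solved in time $O(f(N^{k/3+1}))$ for every $k \geq 3$.

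Apply Theorem 5(c) to its language. A detector running in time $O(T^{\omega-\varepsilon})$ would solve $k$-Clique in time $O(N^{(\omega-\varepsilon)(k/3+1)})$. For all large $k$ this is $O(N^{(\omega-\varepsilon/2)k/3})$, which contradicts the hypothesis. □
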